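# An Exact Polyhedral Intersection Theorem for Degree-Bounded Spanning Trees with a Universal Root

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $G$ consist of a simple graph $H$ and a root adjacent to all of its vertices. Give each vertex $v$ of $H$ a positive integer bound $b_v$ on its number of non-root neighbors in a spanning tree. Hall and Magnanti showed that, when all bounds equal one, the convex hull of the feasible trees is the intersection of the spanning tree polytope of $G$ and the matching polytope of $H$. We determine all pairs $(H,b)$ for which the corresponding statement about the $b$-matching polytope is true. They are characterized by three conditions on the cycles of $H$, which can be tested in polynomial time. For every such pair we give a totally dual integral description, and so obtain the dual proof that Hall and Magnanti asked for. The same conditions govern forests. We also describe the polytope completely when one vertex is unbounded and all other bounds equal one, a case in which the intersection can have fractional vertices.

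## 1 Introduction

Let $H$ be a simple graph with vertex set $V$, and let $G$ be obtained from $H$ by joining a new *root* vertex $r$ to every vertex of $V$. Given positive integers $b_v$, $v\in V$, call a spanning tree or forest of $G$ *$b$-bounded* if it contains at most $b_v$ edges of $H$ at each $v\in V$. Root edges do not count toward the bounds. We consider the problem of finding a $b$-bounded spanning tree of optimal weight.

For $b\equiv2$ the problem is NP-hard, since a feasible tree with a single root edge is a Hamiltonian path of $H$ attached to the root. For $b\equiv1$ it is the 2-capacitated spanning tree problem, which reduces to matching. Hall and Magnanti [7] proved that the polytope of this problem is the intersection of the spanning tree polytope of $G$ and the matching polytope of $H$. (They take $H$ complete; the other graphs give faces.) Their proof is primal, and they ask whether a dual approach is possible.

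In this paper we find the exact range of their theorem. For every $H$ and every $b$, we decide whether the spanning tree polytope and the $b$-matching polytope have an integral intersection. We also show that whenever the intersection is integral, a natural system describing it is totally dual integral (TDI). Both results carry over to $b$-bounded forests. Finally, we find the missing inequalities when all bounds equal one except at a single unbounded vertex.

The other known integrality results closest to ours are the forest cover theorem of Gamble and Pulleyblank [6] and Edmonds's matroid intersection theorem [3]. The latter applies to degree bounds imposed on a stable set; see Brause, Harant, Hörsch and Mohr [1]. For the graphs $G$ and upper bounds considered here, our theorem contains both the stable set case and the theorem of [7].

For general degree bounds, related relaxations have been used to obtain approximate results. Singh and Lau [11] round a fractional spanning tree at no cost while exceeding each bound by at most one. Thiery, Traub and Widmer [12] bound the integrality gap of the intersection of the forest and $b$-matching polytopes. Our question is when nothing at all is lost.

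## 2 The Degree-Bounded Spanning Tree Polytope

Let $E$ be the edge set of $G$, and for $S\subseteq V+r$ let $E(S)$ be the set of edges with both ends in $S$. For $v\in V$, let $\delta(v)$ and $N(v)$ be the sets of edges at $v$ and of neighbors of $v$ *in $H$*. We write $x(F)=\sum_{e\in F}x_e$ and $d_v(x)=x(\delta(v))$, and we identify edge sets with their incidence vectors. A *$b$-matching* is a set of edges of $H$ with at most $b_v$ edges at each $v$.

Let $P$ be the convex hull of the $b$-bounded spanning trees. Let $Q$ be the set of points in the spanning tree polytope of $G$ whose restriction to $H$ is a convex combination of $b$-matchings.

The vertices of $U=\{v\in V:b_v=1\}$ are *unit vertices*, and the other vertices of $V$ are *hubs*. A hub $v$ is *capped* if $b_v<|\delta(v)|$. We denote the set of capped hubs by $C$. Our main result is the following.

**Theorem 1** *For every simple graph $H$ and all positive integer bounds $b$, the following are equivalent.*

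*(a) $Q$ is integral, that is, $Q=P$.*

*(b) The following three conditions hold.*

- *(H1) Every cycle of $H$ through a hub has an even number of edges with both ends in $U$.*
- *(H2) On every cycle of $H$, the two neighbors of a capped hub are both unit vertices or both hubs.*
- *(H3) If an edge of a cycle of $H$ joins two capped hubs $a$ and $a'$, then $b_a+b_{a'}\ge|N(a)\cup N(a')|$.*

*(c) The following system is TDI and describes $P$.*

$$x(E)=|V| \tag{1}$$

$$d_v(x)\le b_v,\qquad v\in U\cup C \tag{2}$$

$$x(E(S))\le (|S|-1)/2,\qquad S\subseteq U,\ |S|\ge3\text{ odd} \tag{3}$$

$$x(E(S))\le|S|-1,\qquad \emptyset\ne S\subseteq V+r \tag{4}$$

$$x\ge0. \tag{5}$$

We first look at some special cases. If $b\equiv1$ there are no hubs, so (b) is vacuous. We recover the theorem of [7], now with total dual integrality. Condition (b) also holds in each of these cases:

- $U\cup C$ is a stable set.
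- $H$ is a forest and $b$ is arbitrary.
- $H$ is bipartite, with bound one on one side and arbitrary bounds on the other.

Suppose that $H$ is complete, $|V|\ge3$, and a hub is present. Then (H1) allows at most one unit vertex. If there is one, (H2) forbids capped hubs, and if there is none, only (H3) remains. Thus, for these complete graphs, $Q$ is integral exactly when $b\equiv1$ or every two bounds sum to at least $|V|$.

The conditions can be tested in polynomial time, block by block. (A *block* is a bridge or a maximal 2-connected subgraph.) As Case 2 in the proof of Lemma 3 shows, (H1) asks for a certain 2-coloring of each block containing a hub. Condition (H2) asks that, within each block, the neighbors of a capped hub all be of one kind. Condition (H3) is checked edge by edge.

We use four standard facts, all of which can be found in [10].

**(F1)** The system (4), (5) describes the forest polytope, and (1), (4), (5) describes the spanning tree polytope. Both systems are TDI. In any connected multigraph, the affine hull of a face of the spanning tree polytope is given by equations $x(F)=\text{integer}$, with $F$ ranging over a chain of edge sets [3, 4].

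**(F2)** For integer edge weights $c$ on a graph, there are nonnegative integers $\alpha_v$ and $\mu_S$ ($|S|\ge3$ odd) such that $\alpha_u+\alpha_v+\sum_{S\ni u,v}\mu_S\ge c_{uv}$ for each edge $uv$, and $\sum\alpha_v+\sum\mu_S(|S|-1)/2$ is the maximum weight of a matching. The sets with $\mu_S>0$ can be taken to form a laminar family [2].

**(F3)** The incidence matrix of the union of two laminar families is totally unimodular [3].

**(F4)** A TDI system with integer right-hand sides describes an integral polyhedron [5].

## 3 Proof of Theorem 1

Let $R$ be the polytope given by (1) through (5). Then $P\subseteq Q\subseteq R$, and the integer points of $R$ are the $b$-bounded spanning trees. In particular, (c) implies (a).

### The conditions are necessary

All three conditions come from a single construction, in which some hubs are saturated until they behave like unit vertices.

**Lemma 1** *Let $Z$ be a cycle of $H$. Let $A$ be a proper subset of $V(Z)$ that contains $V(Z)\cap U$, and suppose that an odd number of edges of $Z$ have both ends in $A$. Suppose also that there are pairwise disjoint sets $L_a\subseteq N(a)\setminus V(Z)$, $a\in A$, with $|L_a|=b_a-1$. Then $Q\ne P$.*

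**Proof** Call the components of $Z-A$ *segments*. They are paths of hubs. If we traverse $Z$ in a fixed direction, each segment has an entering edge and a leaving edge.

Let $F$ consist of the edges of the segments, the edges from each $a\in A$ to $L_a$, and the root edges of all vertices outside $V(Z)\cup\bigcup_aL_a$. We extend $F$ to two spanning trees.

- For $T_1$, add the entering edges and the root edges of all vertices of $A$.
- For $T_2$, add the leaving edges, the edges of $Z$ inside $A$, and one root edge to each maximal subpath of $Z$ inside $A$.

Put $x=(T_1+T_2)/2$. On $H$, this vector is $1$ on $F$, is $1/2$ on the edges of $Z$ that meet $A$, and is $0$ elsewhere.

The edges of $H$ with value $1/2$ form trails whose inner vertices lie in $A$ and whose ends do not. Color the edges of each trail alternately with two colors. Either color class, together with the edges of $F$ in $H$, has degree $b_a$ at $a\in A$, at most two at the vertices of the segments, and at most one elsewhere. Both sets are therefore $b$-matchings, and so $x\in Q$.

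Suppose that $x$ is a convex combination of $b$-bounded spanning trees, and let $T$ be one of them. Then $T\supseteq F$, and $T$ lies in the support of $x$. Since $d_a(x)=b_a$, the tree $T$ contains exactly one edge of $Z$ at each $a\in A$.

In the support of $x$, a segment is joined to the rest of $G$ only by its entering and leaving edges, whose values sum to one. Every tree in the combination uses at least one of these edges, and hence exactly one. Thus $T$ gives a perfect matching of the cycle obtained from $Z$ by contracting the segments. That cycle has two edges per segment and an odd number of other edges, a contradiction. Q.E.D.

If (H1) fails on a cycle $Z$, apply Lemma 1 with $A=V(Z)\cap U$.

Next suppose that (H1) holds and (H2) fails at a capped hub $v$. Take a shortest path in $H-v$ from $N(v)\cap U$ to $N(v)\setminus U$, and close it through $v$ to a cycle $Z$. Exactly two neighbors of $v$ lie on $Z$, so at least $b_v-1$ lie outside it. Let $A=(V(Z)\cap U)+v$. This set omits the hub next to $v$, and it spans exactly one more edge of $Z$ than $V(Z)\cap U$ does. By (H1), Lemma 1 applies.

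Finally, suppose that (H1) and (H2) hold and (H3) fails for $aa'$. Let $Z$ be a shortest cycle through the edge $aa'$. It has no chord, and by (H2) the other neighbors of $a$ and $a'$ on $Z$ are hubs. So $A=(V(Z)\cap U)+a+a'$ is a proper subset of $V(Z)$, and by (H1) it spans an odd number of edges of $Z$.

The sets $N(a)\setminus V(Z)$ and $N(a')\setminus V(Z)$ have at least $b_a-1$ and $b_{a'}-1$ elements. If $Z$ is not a triangle, they are disjoint. If $Z$ is a triangle, their union has size
$$|N(a)\cup N(a')|-3\ge(b_a-1)+(b_{a'}-1).$$
In either case we can choose disjoint sets $L_a$ and $L_{a'}$, and Lemma 1 applies. Hence (a) implies (b).

### The conditions are sufficient

Assume (b). Fix an integer vector $w$, and let $\omega=\max\{w\cdot x:x\in R\}$. We will find nonnegative integer multipliers $\lambda$ for (2) and $\mu$ for (3) such that

$$w\cdot x+\sum_v\lambda_v\bigl(b_v-d_v(x)\bigr)+\sum_S\mu_S\Bigl(\frac{|S|-1}{2}-x(E(S))\Bigr)\le\omega \tag{6}$$

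for *every* spanning tree $x$ of $G$. By (F1), applied to the linear part of the left-hand side, these multipliers extend to an integer dual solution of value at most $\omega$. So the system is TDI, and (F4) gives (c).

**Discarding some capped hubs.** Let $R'$ be defined like $R$, but without the constraints (2) for $v\in C$. By linear programming duality there are reals $\eta_v\ge0$, $v\in C$, with
$$w\cdot x+\sum_{v\in C}\eta_v\bigl(b_v-d_v(x)\bigr)\le\omega\qquad\text{for all }x\in R'.$$
Choose $\eta$ with minimal support $D$.

Suppose that an edge of a cycle of $H$ joins $a,a'\in D$, and put $S=N(a)\cup N(a')$. By (4) and (H3), every $x\in R'$ satisfies
$$d_a(x)+d_{a'}(x)\le x(E(S))+x_{aa'}\le|S|\le b_a+b_{a'}.$$
We could then lower both $\eta_a$ and $\eta_{a'}$ by their minimum, contrary to the choice of $D$. Thus:

- *(H3′) No edge of a cycle of $H$ joins two vertices of $D$.*

Moreover, every spanning tree that obeys the bounds on $U\cup D$ lies in $R'$ and has weight at most $\omega$.

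**Selections.** We next record which end of a tree edge uses that edge to reach the root. This extends the allocation of root edges used in [7].

Let $G^*$ be the multigraph obtained from $G$ by identifying $U$ with $r$ and deleting loops. Its edges are the edges of $G$ that meet a hub. A *selection* is a 0–1 vector $p=(z,s)$, where $z$ is a spanning tree of $G^*$ and $s$ has an arbitrary entry $s_{u,e}$ for each $u\in U$ and $e\in\delta(u)$. Setting $z_e=0$ for edges not in $G^*$, we define the affine map $x=\pi(p)$ by

$$x_e=z_e+\sum_{u\in e\cap U}s_{u,e}\quad(e\text{ in }H),\qquad x_{ru}=1-\sum_{e\in\delta(u)}s_{u,e}\quad(u\in U),$$

and $x_{rh}=z_{rh}$ for hubs $h$. We write $d_v(p)$ for $d_v(\pi(p))$.

**Lemma 2** *Every spanning tree of $G$ equals $\pi(p)$ for some selection $p$. If a selection $p$ has $d_u(p)\le1$ for all $u\in U$, then $\pi(p)$ is a spanning tree.*

**Proof** Given a spanning tree rooted at $r$, let $z$ consist of the parent edges of the hubs. Let $s_{u,e}=1$ exactly when $e$ is the parent edge of $u$. This proves the first assertion.

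For the second, note that $x=\pi(p)$ is a 0–1 vector with $|V|$ ones, so it suffices to connect every vertex to $r$. Suppose that a unit vertex $u$ meets an edge of $z$, or an edge $e$ with $s_{u',e}=1$ and $u'\ne u$. Then $d_u(p)\le1$ forces $x_{ru}=1$. Hence every hub reaches $r$ along $z$, either directly or through such a unit vertex. A unit vertex without its root edge is joined to a hub or to such a unit vertex. Q.E.D.

Call a block of $H$ *pure* if all its vertices lie in $U$. Call a selection $p$ *proper* if $\pi(p)$ restricts to a matching on each pure block. An integer random variable is *rounded* if it takes no values other than the floor and ceiling of its mean.

**Lemma 3** *Let $D$ be a set of hubs. Assume (H1), (H3′), and the condition of (H2) at the vertices of $D$. Then every convex combination of proper selections is the mean of a random proper selection for which $d_v$ is rounded for all $v\in U\cup D$, and $d_v+z_{rv}$ is rounded for all $v\in D$.*

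We first derive (6) from this lemma.

**Multipliers for the degrees.** Let $X$ be the set of proper selections. The following claim is in the spirit of the discrete Fenchel duality of Murota and Tamura [9]. We prove it directly.

**Claim 1** *Let $Y\subseteq U\cup D$, and let $f$ be an affine function with integer values on $X$. There are nonnegative integers $\lambda_v$, $v\in Y$, such that*
$$\max_{p\in X}\Bigl[f(p)+\sum_{v\in Y}\lambda_v(b_v-d_v(p))\Bigr]\le\max\{f(p):p\in X,\ d_v(p)\le b_v\text{ for all }v\in Y\}.$$

We use induction on $|Y|$, the empty case being trivial. Pick $v\in Y$, and let $X'$ consist of the members of $X$ that obey the bounds on $Y-v$. For $t\ge0$ put
$$g(t)=\max\{f(p):p\in\operatorname{conv}X',\ d_v(p)\le t\}.$$
The selection that uses only root edges is always feasible here, and $g$ is concave and nondecreasing.

For integer $t$, Lemma 3 writes a maximizer as a convex combination of members of $X'$ with $d_v\le t$. So the maximum is attained in $X'$, and $\lambda_v=g(b_v+1)-g(b_v)$ is a nonnegative integer. By concavity, $g(t)\le g(b_v)+\lambda_v(t-b_v)$ for all integers $t\ge0$.

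Thus $f+\lambda_v(b_v-d_v)$ is at most $g(b_v)$ on $X'$, and $g(b_v)$ is the right-hand side of the claim. Applying the inductive hypothesis to this function and to $Y-v$ proves Claim 1.

Take $Y=U\cup D$ and $f(p)=w\cdot\pi(p)$. By Lemma 2 and the choice of $D$, the right-hand side in Claim 1 is at most $\omega$. We obtain nonnegative integers $\lambda_v$ such that
$$\phi(p):=w\cdot\pi(p)+\sum_v\lambda_v(b_v-d_v(p))\le\omega\qquad\text{for all }p\in X.$$

**Multipliers for the odd sets.** Let $B$ be a pure block. Let $\phi_B$ be the part of the affine function $\phi$ that involves the variables $s_{u,e}$ with $e$ in $B$. For an edge $e=uv$ of $B$, let $c_e$ be the larger of the coefficients of $s_{u,e}$ and $s_{v,e}$. The maximum of $\phi_B$ over proper selections is then the maximum $c$-weight $\nu_B$ of a matching in $B$.

Take $\alpha^B$ and $\mu^B$ from (F2). For any selection $p$, proper or not, and $x=\pi(p)$, we have
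$$\phi_B(p)\le\sum_{e\text{ in }B}c_ex_e\le\sum_u\alpha^B_ud_u(x)+\sum_S\mu^B_Sx(E(S)).$$
Consequently,
$$\phi_B(p)+\sum_u\alpha^B_u(1-d_u(x))+\sum_S\mu_S^B\Bigl(\frac{|S|-1}2-x(E(S))\Bigr)\le\nu_B.$$

Sum these inequalities over the pure blocks and add $\phi(p)-\sum_B\phi_B(p)$ to both sides. The right-hand side becomes the value of $\phi$ at a proper selection, namely the one obtained from $p$ by choosing the variables of each pure block optimally. It is therefore at most $\omega$.

By Lemma 2, inequality (6) now holds for all spanning trees, with multipliers $\lambda+\sum_B\alpha^B$ and $\sum_B\mu^B$. It remains only to prove Lemma 3.

### Proof of Lemma 3

The hypotheses concern only $H$, $U$ and $D$, and they pass to subgraphs. We use induction on $|V|$. A single vertex has only one selection, and different components can be treated independently. So assume that $H$ is connected and has an edge. Let $\bar p$ be the given convex combination.

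*Case 1: $H$ is a pure block, or a single edge between two hubs.* Each quantity in the lemma takes at most two consecutive integer values on proper selections. Any representation of $\bar p$ will do.

*Case 2: $H$ is any other block.* We first check that every cycle has an even number of edges inside $U$. By (H1), only a cycle $Z$ contained in $U$ is in question. By 2-connectivity, some path through a hub meets $Z$ in just its two ends. With the two arcs of $Z$, this path forms two cycles through a hub, whose symmetric difference is $Z$. So $Z$ is even.

Every cycle also has an even number of edges between $U$ and the hubs. As in Harary's balance theorem [8], we can therefore color $V$ with colors 1 and 2 so that the ends of an edge have different colors exactly when the edge meets $U$. Each component of $H-U$ has a single color.

Any two edges of a block lie on a common cycle. By (H2) and (H3′), the set $D$ thus splits into two parts. The vertices of $D_1$ have only unit neighbors, and the vertices of $D_2$ have only neighbors that are hubs outside $D$.

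All selections are proper in this case. Their convex hull is the product of a cube, for $s$, and one spanning tree polytope for each component $K$ of $H-U$, namely that of $G^*[K+r]$. Constrain each quantity in the lemma to lie between the floor and the ceiling of its value at $\bar p$. It suffices to show that the resulting polytope is integral.

For $v\in D_1$, eliminate $z_{rv}=1-z(\delta(v))$ and put $\sigma_v=\sum_{u\in N(v)}s_{u,uv}$. The tree constraints for the component $\{v\}$ and the rounding constraints at $v$ become nonnegativity conditions and integer bounds on
$$z(\delta(v)),\qquad\sigma_v,\qquad z(\delta(v))+\sigma_v.$$
These are sums over a laminar family of sets of variables. For $v\in D_2$, the bounds are on the nested sums $z(\delta(v))$ and $z(\delta(v))+z_{rv}$.

Now sort the constraints into two groups. Group $j$ has the following items:

- the bounds on $d_u$, for each $u\in U$ of color $j$;
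- the bounds at $v$, for each $v\in D_1$ of color $j$;
- the tree constraints of each remaining component of $H-U$ of color $j$;
- the bounds at $v$, for each $v\in D_2$ of color *different from* $j$.

Different items in one group involve disjoint sets of variables. Indeed, a variable belonging to an edge that meets $U$ occurs only in items of the first three kinds that contain the ends of the edge, and those ends have different colors. Any other variable belongs to a root edge of a hub or to an edge between hubs. It occurs in the item of its component and in at most one item of the fourth kind, which lies in the other group.

By (F1), a vertex of the polytope is therefore determined by equations that prescribe integer sums over the members of two laminar families. (Bounds on single variables can be placed in either family.) By (F3), the vertex is integral.

*Case 3: $H$ has a cut vertex $v$.* Write $H=H_1\cup H_2$, where $H_1$ and $H_2$ each have an edge and share only $v$. We relate the proper selections of $H$ to pairs $(p^1,p^2)$ of proper selections of $H_1$ and $H_2$. If $v\in U$, they are the same thing.

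If $v$ is a hub, put $i_j=1-z^j_{rv}$. The proper selections of $H$ then correspond to the pairs with $i_1+i_2\le1$. Given such a pair, set $z_{rv}=1-i_1-i_2$ and keep all other coordinates. Conversely, restrict a selection to the two sides, and add the edge $rv$ on any side where $z$ does not connect $v$ to $r$.

In both situations a representation of $\bar p$ gives points $\bar p^1$ and $\bar p^2$. Let $p^1$ and $p^2$ be the random selections supplied for them by induction. We must couple $p^1$ and $p^2$ suitably. Associate with $p^j$ the row

$$\rho_j=\begin{cases}(d_v(p^j))&\text{if }v\in U,\\ (i_j)&\text{if }v\notin U\cup D,\\ (i_j,\ d_v(p^j)-i_j)&\text{if }v\in D.\end{cases}$$

The entries of $\rho_j$ and their sum are rounded. This property and the mean of a row determine its distribution. For one entry this is clear. For two entries, subtract the floors of their means to get 0–1 variables $\beta$ and $\gamma$. Since $\beta+\gamma$ is rounded,
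$$\Pr[\beta=\gamma=1]=\max\{0,\ \mathbb E\beta+\mathbb E\gamma-1\},$$
and the other three probabilities follow.

By (F3), the matrix with rows $\mathbb E\rho_1$ and $\mathbb E\rho_2$ is the mean of a random integer matrix whose entries, row sums, column sums and total are all rounded. By the preceding paragraph, its $j$th row has the distribution of $\rho_j$. Draw this matrix, and then draw each $p^j$ conditionally on $\rho_j$ being its $j$th row. The distribution of each $p^j$ is unchanged.

If $v$ is a hub, then $i_1+i_2$ is rounded and has mean at most one, so $i_1+i_2\le1$. The pair thus always gives a proper selection of $H$, and its mean is $\bar p$.

The rounding properties at vertices other than $v$ are inherited. If $v\in U\cup D$, then $d_v$ is the total of the matrix. If $v\in D$, then $d_v+z_{rv}-1$ is its second column sum. Both are rounded. This proves Lemma 3, and with it Theorem 1. Q.E.D.

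## 4 The Degree-Bounded Forest Polytope

Let $P^*$ be the convex hull of the $b$-bounded forests of $G$. Define $Q^*$ like $Q$, with the forest polytope in place of the spanning tree polytope. Since $Q$ is a face of $Q^*$, integrality of $Q^*$ implies (H1) through (H3).

Conversely, assume these conditions. Let $w$ be an integer vector and $w^+$ its positive part. Section 3 gives integer multipliers that satisfy (6) for $w^+$, where $\omega$ is the $w^+$-weight of some $b$-bounded spanning tree. Deleting the edges of negative $w$-weight from this tree leaves a $b$-bounded forest of $w$-weight $\omega$.

Any forest $x$ extends to a spanning tree $x'$ by the addition of root edges. These edges do not affect the two sums in (6), and $w\cdot x\le w^+\cdot x'$. So (6) holds for $w$ and every forest. By (F1), the multipliers extend to an integer optimal dual solution for (2) through (5). With (F4), we have shown the following.

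**Theorem 2** *$Q^*=P^*$ if and only if (H1), (H2) and (H3) hold. In that case, the system (2) through (5) is TDI and describes $P^*$.*

## 5 The Polytope with One Unbounded Vertex

Suppose now that $H$ has a single hub $h$, and that $h$ is not capped. By Theorem 1, $Q\ne P$ exactly when $h$ lies on an odd cycle of $H$. This includes every complete graph on at least three vertices. We show that one further family of inequalities is enough:

$$x(E(A+r))+x(E(S))+\sum_{v\in A\cap S\cap N(h)}x_{hv}\le|A|+\frac{|S|}2,\qquad A,S\subseteq U,\ |S|\text{ even}. \tag{7}$$

To check validity, let $x$ be a $b$-bounded spanning tree. If the third term is zero, the first two are at most $|A|$ and $|S|/2$. Otherwise some vertex of $S$ uses its one edge of $H$ to reach $h$, so $x(E(S))\le|S|/2-1$. The other two terms sum to at most $|A|+1$, by (4) for $A+r+h$.

Let $w$ be an integer vector. Because of (1), we may assume that $w\ge0$. Put $y_v=w_{rv}$ for $v\in V$. Let $\ell_v=\max\{0,w_{hv}-y_v\}$ for $v\in N(h)$, and let $\ell_v=0$ for the other unit vertices. Give the edges of $H$ the weights
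$$c_{uv}=w_{uv}-\min\{y_u,y_v\}-\ell_u-\ell_v\quad(u,v\in U),\qquad c_{hv}=w_{hv}-y_h-\ell_v.$$

Take a matching of maximum $c$-weight $\nu$, and modify the star of all root edges as follows.

- A matching edge $uv$ inside $U$ replaces the lighter of $ru$ and $rv$.
- A matching edge $hv$ replaces $rh$.
- At each unmatched vertex $v\in U$ with $\ell_v>0$, the edge $hv$ replaces $rv$.

The result is a $b$-bounded spanning tree of weight $y(V)+\ell(U)+\nu$. We construct an integer dual solution of the same value.

Take $\alpha$ and a laminar $\mu$ from (F2). Put $\lambda_v=\alpha_v+\ell_v$ for $v\in U$, $q=y_h+\alpha_h$, and $A_t=\{v\in U:y_v\ge t\}$. The sets containing $h$, each repeated $\mu_S$ times, form a chain. We index it as $S_{q+1}\supseteq\dots\supseteq S_m$, with $m=q$ if it is empty. Add the following inequalities:

- $\lambda_v$ copies of (2) for each $v\in U$, and $\mu_S$ copies of (3) for each $S\not\ni h$;
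- inequality (4) for $A_t+r+h$, for $1\le t\le q$;
- inequality (7) for $A_t$ and $S_t-h$, for $q<t\le m$;
- inequality (4) for $A_t+r$, for each $t>m$ with $A_t\neq\emptyset$.

The right-hand sides sum to $y(V)+\ell(U)+\nu$. The edge $rv$, $v\in U$, receives coefficient $y_v$, and $rh$ receives $q\ge y_h$. An edge $uv$ inside $U$ receives
$$\lambda_u+\lambda_v+\min\{y_u,y_v\}+\sum_{S\ni u,v}\mu_S\ge w_{uv}.$$
Since both the $A_t$ and the $S_t$ decrease with $t$, an edge $hv$ receives
$$\lambda_v+\min\Bigl\{y_v,\ q+\sum_{S\ni h,v}\mu_S\Bigr\}\ge w_{hv}.$$
Here the first term of the minimum is handled by the definition of $\ell_v$, and the second by (F2). So the dual solution is feasible, and we have proved the following.

**Theorem 3** *Let $H$ be a simple graph with a vertex $h$ such that $b_h\ge\max\{2,|\delta(h)|\}$ and $b_v=1$ for all $v\ne h$. Then (1) through (5), together with (7), form a TDI system that describes $P$.*

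## 6 Concluding Remarks

If some root edges are absent, the polytopes become faces of those studied here, so (H1) through (H3) still imply $Q=P$. The conditions are then no longer necessary. For example, let $H$ be a triangle with one hub and two unit vertices, and join the root only to the hub. Condition (H1) fails, but $Q$ is a single integer point. We leave open the characterization for an arbitrary set of root edges.

Unlike the description in [7], our systems can contain redundant inequalities, and we have not determined their facets. It would also be interesting to extend Theorem 3 to several unbounded vertices.
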